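# Query Complexity of Coherently Trained Variational Quantum Algorithms under Bias and Decoherence

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational quantum algorithm (VQA) measures its circuit after every run. We ask how much can be saved by training the circuit coherently, and how much of the saving survives noise. The circuit has $p$ parameters, with normalized generators and observable, and its cost function is given as a black-box phase oracle. The oracle has a fixed bias of size $b$, and every call suffers a further arbitrary error of size $\gamma$. The task is to find a point with gradient norm at most $\epsilon$ and cost no higher than the initial one.

The task is impossible when $\epsilon$ is below a floor of order $\sqrt p\,(b+\gamma)$. When $\epsilon$ exceeds the floor by a polylogarithmic factor, a coherent form of SPSA solves it with
$$\widetilde O\big(p^{3/2}\epsilon^{-2}+\gamma\,p^{5/2}\epsilon^{-3}\big)$$
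calls. For every $\delta>0$, no quantum algorithm improves on this expression by more than a factor $p^{\delta}$ in the high-precision range $\exp(-p^{1/C})\le\epsilon\le p^{-C}$, where $C=C(\delta)$ and $p$ is large. In that range, a fixed bias only sets the floor, whereas decoherence also changes the optimal rate.

## 1 Introduction

Variational quantum algorithms [2] minimize the expectation value of an observable over the parameters of a quantum circuit. Their cost is governed by the number of circuit runs, and each run is affected by hardware errors that do not average out.

Kungurtsev, Korpas, Marecek and Zhu [1] studied this cost under biased evaluations. They analyzed simultaneous perturbation stochastic approximation (SPSA), a two-point estimator and the parameter shift rule. For all three, the bias limits the attainable gradient norm and leaves the rate of convergence unchanged. They also remarked that the hybrid loop gives up computing power by measuring so often.

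Their results are upper bounds for particular methods, and they leave two questions open. How much is lost by measuring? And is the rate of the *best possible* training method also insensitive to noise?

The natural tool for avoiding measurements is quantum gradient estimation [5, 6], which runs the circuit on a superposition of parameter values. It has two drawbacks here. Used inside gradient descent, it needs $\widetilde O(p^2/\epsilon^3)$ calls. It also chains about $p/\epsilon$ calls coherently, so a direct error estimate requires errors below $\epsilon/p$, while the measured shift rule tolerates $\epsilon/\sqrt p$.

**Our contribution.** We give an algorithm that removes both drawbacks, and a lower bound against all black-box quantum algorithms that nearly matches it at high precision. Two kinds of error have to be distinguished: a bias $b$ that is repeated identically in every call, and an arbitrary error $\gamma$ per call, such as decoherence. Both create the same floor. Above the floor, and at high precision, the optimal number of calls is
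$$\frac{p^{3/2}}{\epsilon^{2}}+\gamma\,\frac{p^{5/2}}{\epsilon^{3}},\tag{1}$$
up to logarithms and an arbitrarily small power of $p$. To our knowledge, these are the first nearly matching bounds for the whole process of coherent VQA training, even when $b=\gamma=0$.

Section 2 describes the setting and earlier work. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendices A and B.

| Quantity | Description | Reference |
|---|---|---|
| $p$ | number of parameters | Eq. (2) |
| $f$, $F$ | ideal and biased cost functions | Eq. (2), Assumption 3.2 |
| $b$, $\gamma$ | fixed bias, error per call | Assumption 3.2 |
| $\epsilon$, $\eta=\epsilon/\sqrt p$ | target gradient norm, and its size per coordinate | Eq. (6) |
| $N^*$ | optimal number of calls | Section 3 |

*Table 1: Frequent notation. The symbol $\widetilde O$ hides powers of $\log(2p/\epsilon)$.*

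## 2 Background

### 2.1 Variational Quantum Algorithms

As in [1, 6], the cost function is
$$f(\theta)=\langle\psi_0|U(\theta)^\dagger O\,U(\theta)|\psi_0\rangle,\qquad U(\theta)=W_pe^{-i\theta_pH_p}\cdots W_1e^{-i\theta_1H_1},\tag{2}$$
on a finite-dimensional space, with fixed unitaries $W_i$. We normalize so that $\|O\|\le1$ and $\|H_i\|\le1/2$.

Let $\mathcal B_p$ be the class of real functions that are bounded by $1$ and are finite combinations of exponentials $e^{i\langle\omega,\theta\rangle}$ with $\omega\in[-1,1]^p$. Diagonalizing the $H_i$ shows that $f\in\mathcal B_p$.

### 2.2 Shift Rules and SPSA

For $f\in\mathcal B_p$ and $\|v\|_1\le1$,
$$\partial_vf(\theta)=\sum_{k\in\mathbb Z}\frac{4(-1)^k}{\pi^2(2k+1)^2}\,f\big(\theta+(k+\tfrac12)\pi v\big).\tag{3}$$
On each exponential this is the Fourier series of the triangle wave. The formula is classical, and Theis [7] uses it to extend the parameter shift rule [4]. The absolute values of its coefficients sum to one. Hence all partial derivatives of $f$, of all orders, are bounded by $1$, and $\nabla f$ is $p$-Lipschitz.

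SPSA [3] perturbs all parameters by a uniform sign vector $\Delta$. With perturbation size $c$, the mean of its gradient estimate is
$$u_f(c)=c^{-1}\,\mathbb E\big[\Delta\,f(\theta+c\Delta)\big].\tag{4}$$
Ohzeki [8] describes this mean as a Fourier filter.

### 2.3 Coherent Evaluations

The phase oracle of a function $F$ is
$$O_F:\ |\theta,\tau\rangle\mapsto e^{i\tau F(\theta)}|\theta,\tau\rangle.\tag{5}$$
The labels $(\theta,\tau)$ range over a finite subset of $\mathbb R^p\times[-1,1]$ chosen by the algorithm. Gilyén, Arunachalam and Wiebe [6] show how to build this oracle, with logarithmic overhead, from controlled runs of the circuit and its inverse.

### 2.4 A Review of Known Guarantees

For measured circuits, Harrow and Napp [9] prove upper and lower bounds near an optimum. Coordinate descent is analyzed in [10] and variance reduction in [11]. Variance reduction for general nonconvex problems is developed in [12, 13].

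For coherent access, the cost of a single gradient is determined in [6]. Quantum variance reduction with stochastic oracles is studied in [14, 15]. Gong, Zhang and Li [16] treat biased oracles that return the function value in binary, so that precision is free. Fully coherent training is proposed in [17], and [18] shows that it does not remove the cost of barren plateaus.

Quantum lower bounds for sequences of optimization steps appear in [19, 20]. They concern general function classes and do not give the dependence on $p$ for circuits. Query lower bounds under noise are proved in [21, 22].

| Method | Calls | Tolerated error |
|---|---|---|
| Coordinate descent, measured shift rule | $p^2/\epsilon^4$ | $\epsilon/\sqrt p$ |
| Coordinate descent, amplitude estimation | $p^{3/2}/\epsilon^3$ | $\epsilon/\sqrt p$ |
| Gradient descent with the estimator of [6] | $p^2/\epsilon^3$ | $\epsilon/p$ |
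| Theorem 3.1 | Eq. (1) | $\epsilon/\sqrt p$ |

*Table 2: Guarantees for the class (2), omitting logarithms. The first three rows follow from standard descent and perturbation estimates.*

## 3 New Complexity Results

We make two assumptions.

**Assumption 3.1.** The function $f$ has the form (2), with $\|O\|\le1$ and $\|H_i\|\le1/2$.

**Assumption 3.2.** There is a fixed function $F:\mathbb R^p\to[-1,1]$ with $|F-f|\le b$. Each call applies a channel $\mathcal E$ with
$$\tfrac12\big\|\mathcal E-O_F(\cdot)O_F^\dagger\big\|_\diamond\le\gamma .$$
The channel may vary between calls. The algorithm has no other access to $f$, and its other operations are free and exact.

The function $F$ need not be continuous. It models reproducible errors, such as rounded angles or the perturbed generators considered in [1]. The parameter $\gamma$ covers all remaining errors.

Training starts at $\theta=0$. We call $\theta$ an *$\epsilon$-solution* if
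$$\|\nabla f(\theta)\|_2\le\epsilon\qquad\text{and}\qquad f(\theta)\le f(0).\tag{6}$$
The second condition excludes maxima and plateaus above the starting value. Let $N^*=N^*(p,\epsilon,b,\gamma)$ be the least number of calls with which some quantum algorithm finds an $\epsilon$-solution with probability at least $2/3$, whenever the two assumptions hold.

**The floor.** Some restriction on the noise is necessary.

**Proposition 3.1.** *If $\epsilon\le\frac12\sqrt p\,\min\{1,b+\gamma\}$, then $N^*=\infty$.*

*Proof.* Take the one-qubit cost $f=\min\{1,b+\gamma\}\cos(\theta_1+\dots+\theta_p+\phi)$, with $\phi$ uniform, and put $F=\gamma f/(b+\gamma)$. Since $|F|\le\gamma$, the identity channel satisfies Assumption 3.2. The output is then independent of $\phi$, and it satisfies (6) with probability at most $1/3$. ∎

**Guarantees for coherent SPSA.** Our first theorem reaches this floor up to logarithms.

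**Theorem 3.1.** *There is an absolute constant $c>0$ such that, if $0<\epsilon\le1$ and*
$$b+\gamma\le\frac{c\,\epsilon}{\sqrt p\,\log^9(2p/\epsilon)},$$
*then*
$$N^*=\widetilde O\Big(\frac{p^{3/2}}{\epsilon^2}+\gamma\,\frac{p^{5/2}}{\epsilon^3}\Big).$$

The proof is in Appendix A. Jordan's gradient algorithm [5] needs a function that is very nearly linear, and a bias destroys this property. We instead project the biased function coherently onto its degree-one part in $\Delta$. This part is linear whatever the bias, and its coefficients are the SPSA means (4). Errors per call are handled by perturbing only as many parameters at once as the available coherence permits. Finally, (3) makes gradient differences cheap to estimate without amplifying the bias.

**A lower bound for all quantum algorithms.**

**Theorem 3.2.** *For every $\delta\in(0,1/2)$ there are $C$ and $p_\delta$ with the following property. Let $p\ge p_\delta$, $\exp(-p^{1/C})\le\epsilon\le1$, $b\ge0$ and $0\le\gamma\le1$. Put $p_*=\min\{p,(\sqrt p/\epsilon)^{1/C}\}$. Then*
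$$N^*\ \ge\ p_*^{-\delta}\Big(\frac{p\sqrt{p_*}}{\epsilon^2}+\gamma\,\frac{p^{3/2}p_*}{\epsilon^3}\Big).$$
*In particular, if also $\epsilon\le p^{-C}$, then $N^*$ is at least $p^{-\delta}$ times the expression (1).*

*The bound holds already when $F=f$ and the only error is that each call, with probability $\gamma$, dephases the query register completely.*

The proof is in Appendix B. The hard landscape is a chain of about $1/\eta$ locks. The key to each lock is encoded in a weak hidden gradient, using a concatenated secret-sharing code. The landscape decodes the key as one descends, so there are no stationary points along the way. An algorithm, however, cannot guess the key without paying for almost a full gradient estimate.

The same landscape gives a comparison with the usual hybrid loop.

**Corollary 3.1.** *Let $p\ge p_\delta$ and $\exp(-p^{1/C})\le\epsilon\le p^{-C}$. Suppose that a call at $\theta$ returns only a random sign with mean $f(\theta)$. Then finding an $\epsilon$-solution with probability $2/3$ requires at least $p^{5/2-\delta}\epsilon^{-3}$ calls in the worst case.*

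**Discussion and comparison.** The following statements hold up to logarithms, above the floor and in the high-precision range of Theorem 3.2.

1. A fixed bias does not change the exponents of the optimal cost. The conclusion of [1] thus extends to the best quantum method.
2. Decoherence does change them. Once $\gamma$ exceeds about $\epsilon/p$, the second term of (1) dominates. Near the floor, decoherence costs a factor of at least $p^{1/2-\delta}$ more than a fixed bias of the same size.
3. The cost never exceeds $\widetilde O(p^2/\epsilon^2)$. A phase oracle accurate enough to reach $\epsilon$ at all is accurate enough for the rate $\epsilon^{-2}$.
4. Without noise, measuring every run costs a factor of at least $p^{1-\delta}/\epsilon$.

## 4 A Discussion and Conclusion

At high precision, we have determined the exponents of $p$, $\epsilon$ and $\gamma$ in the cost of training a black-box variational circuit. The size of the noise determines the floor, but its type matters for the rate.

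The results are worst-case bounds on oracle calls. The lower bound uses the descent condition in (6), and it does not apply to algorithms that can inspect the gates or the observable. In the hard circuits, several parameters share a generator, and the generators are not single Pauli strings.

The constant $C(\delta)$ is very large. At moderate precision a gap remains: for constant $\epsilon\le 1$ and no noise, our bounds are $p^{1+c}$, for some $c>0$, and $\widetilde O(p^{3/2})$. Closing this gap is the main question left open.

## Appendix A: Proof of the Upper Bound

Put $q=\lceil C_0\log_2(2p/\epsilon)\rceil$ for a large absolute constant $C_0$. By the choice of $c$, we may assume $b+\gamma\le\eta/q^9$. The symbol $\odot$ denotes the entrywise product.

A *signed average* is a function $G(y)=\sum_ja_jF(\theta_j(y))$, where the sum is finite, the $a_j$ and $\theta_j(\cdot)$ are known, and $\sum_j|a_j|\le1$. We use one known fact.

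**Fact A.1 [6, 23].** *If $G$ is a signed average and $t\ge1$, then $|y\rangle\mapsto e^{itG(y)}|y\rangle$ can be implemented to any fixed constant accuracy in diamond norm with $O(t\log 2t)$ calls to $O_F$.*

Indeed, a block-encoding of $F$ with error $\xi$ costs $O(\log(1/\xi))$ controlled uses of $e^{\pm iF/2}$. One use of it block-encodes $G$, and Hamiltonian simulation needs $O(t)$ uses, with $\xi$ a small multiple of $1/t$.

For $0<|k|\le q$, put $\beta_k=(-1)^{k-1}\binom{2q}{q+k}/\binom{2q}{q}$. Then $|\beta_k|\le1$, and
$$\sum_k\beta_kk^j=\mathbf 1[j=0]\qquad(-1\le j<2q).\tag{7}$$
For $j\ge0$, this says that a central difference of order $2q$ annihilates polynomials of lower degree. For $j=-1$ it follows from symmetry.

### A.1 The SPSA mean of a bounded function

The projection in the next proof is a standard device in the study of $K$-convexity [24].

**Lemma A.1.** *Let $G$ be a signed average on $\{\pm1\}^m$, where $m\le p$, and put $\widehat G=\mathbb E[\Delta\,G(\Delta)]$. Let $2^{-q}\le\alpha\le1$ and $\gamma\le\alpha/q^4$. Then $q^{O(1)}/\alpha$ calls produce a vector $v$ with $\|v-\widehat G\|_\infty\le\alpha$, with probability at least $1-2^{-q}$.*

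*Proof.* Let $T_\rho G(y)=\mathbb E\,G(y\odot\xi)$, where the $\xi_i$ are independent signs with mean $\rho$. The operator $T_\rho$ multiplies the Fourier component of degree $j$ by $\rho^j$. Define
$$\Phi=\sum_k\frac{2q\beta_k}{k}\,T_{k/2q}\,G .$$
Here degree $j$ is multiplied by $\sum_k\beta_k(k/2q)^{j-1}$. By (7), this equals $\mathbf 1[j=1]$ for $j\le2q$. For $j>2q$ its modulus is at most $2q4^{-q}$. Since $|G|\le1$, Parseval's identity gives
$$\big\|\Phi-\langle\widehat G,\cdot\rangle\big\|_{L^2}\le2q4^{-q}.\tag{8}$$
Moreover, $\Phi/(4q^2)$ is a signed average.

Start with $v=0$. At stage $j=0,1,\dots$, suppose that $\|v-\widehat G\|_\infty\le2^{-j}$ and $2^{-j}>\alpha$. Put $x=2^j(\widehat G-v)\in[-1,1]^m$. Apply the phase $\exp\big(i2^{j-1}(\Phi(y)-\langle v,y\rangle)\big)$ to the uniform superposition over $y$. By Fact A.1 this takes $O(q^32^j)$ calls.

By (8), the ideal result is within $q2^{-q}$ of the product state with amplitudes proportional to $e^{i\langle x,y\rangle/2}$. On that state, single-qubit measurements give signs with means $\sin x_i$. The faulty calls add $O(\gamma q^3/\alpha)=O(1/q)$ in trace distance, so the total error can be kept below $1/24$.

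Since $|\sin x_i-x_i|\le1/6$, each measured sign has mean within $1/4$ of $x_i$. By Hoeffding's inequality, $O(q)$ runs estimate every $x_i$ to within $1/2$, except with probability $4^{-q}$. Adding $2^{-j}$ times this estimate to $v$ halves the error bound. At most $q$ stages are needed. ∎

### A.2 Gradients

**Lemma A.2.** *Let $\varphi\in\mathcal B_p$ and $\eta/q^2\le\zeta\le1$. Let $G$ be a signed average on $\mathbb R^p$ with $|G-\varphi|\le\zeta/q^3$. At any $\theta$, the gradient $\nabla\varphi(\theta)$ can be estimated to Euclidean error $\sqrt p\,\zeta$ with*
$$q^{O(1)}\big(\sqrt p/\zeta+\gamma p/\zeta^2\big)$$
*calls and failure probability at most $2pq2^{-q}$.*

*Proof.* Put $m=\min\{p,\lfloor\zeta^2/(q^{14}\gamma^2)\rfloor\}$, which is at least $1$. Split the coordinates into at most $2p/m$ blocks of size at most $m$. Fix a block, and let $\Delta$ in (4) be supported on it. Then
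$$u_\varphi(c)_i=c^{-1}\sinh(c\partial_i)\prod_{j\ne i}\cosh(c\partial_j)\,\varphi(\theta),$$
where $j$ runs over the block.

This power series in $c$ has constant term $\partial_i\varphi(\theta)$. As all derivatives of $\varphi$ are bounded by $1$, it is dominated termwise by $\cosh^mc$, which is at most $e^{mc^2/2}$. With $c_k=k/(2q\sqrt m)$, identity (7) therefore gives
$$\Big|\sum_k\beta_k\,u_\varphi(c_k)_i-\partial_i\varphi(\theta)\Big|\le4q4^{-q}.$$
The functions $\Delta_i$ are orthonormal, so Bessel's inequality gives
$$\|u_G(c)-u_\varphi(c)\|_2\le\frac{\zeta}{q^3|c|}.$$

Estimate each $c_ku_G(c_k)$ by Lemma A.1 with $\alpha=\zeta/(q^3\sqrt m)$. The choice of $m$ ensures $\gamma\le\alpha/q^4$. Since $\sum_k|\beta_k/c_k|\le4q^2\sqrt m$, the Euclidean error on the block is at most
$$\sqrt m\,\big(4q4^{-q}+4\zeta/q+4\zeta/q\big)\le\sqrt m\,\zeta/2 .$$
Summing squares over the blocks proves the error bound. The cost is $q^{O(1)}p/(\sqrt m\,\zeta)$, as claimed. ∎

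### A.3 Proof of Theorem 3.1

We maintain estimates $g_k$ with $\|g_k-\nabla f(\theta_k)\|_2\le\epsilon/4$. If $\|g_k\|_2\le3\epsilon/4$, we stop. Otherwise we put
$$\theta_{k+1}=\theta_k-\frac{\epsilon}{2p}\,\frac{g_k}{\|g_k\|_2}.$$
Since $\nabla f$ is $p$-Lipschitz, each step lowers $f$ by at least $\epsilon^2/(4p)-\epsilon^2/(8p)=\eta^2/8$. The method thus stops at an $\epsilon$-solution within $K=16/\eta^2$ steps. Each step has $\ell_1$ length at most $\eta$.

The estimates come from a dyadic form of recursive variance reduction [12, 13]. For $k\ge1$, let $2^j$ be the largest power of two dividing $k$, and put $\rho=2^j\eta$.

*Case 1: $k=0$ or $\rho\ge1$.* Apply Lemma A.2 to $\varphi=f$ and $G=F$, with $\zeta=\eta/q^2$.

*Case 2: $\rho<1$.* Put $k'=k-2^j$ and $v=\theta_k-\theta_{k'}$, so that $\|v\|_1\le\rho$. Define
$$\varphi(\theta)=\frac{f(\theta+v)-f(\theta)}{\rho}=\int_0^1\partial_{v/\rho}f(\theta+tv)\,dt .$$
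By (3), $\varphi\in\mathcal B_p$. Truncating (3) and discretizing the integral approximates $\varphi$, uniformly and arbitrarily well, by a finite combination of translates of $f$ with total absolute weight at most one. Replacing $f$ by $F$ gives a signed average within $b+\eta/q^9$ of $\varphi$.

Estimate $\nabla\varphi(\theta_{k'})$ by Lemma A.2 with $\zeta=2^{-j}/q^2$. Let $g_k$ be $g_{k'}$ plus $\rho$ times this estimate.

Each $g_k$ is a sum of at most $q$ terms, each with error at most $\epsilon/q^2$. This gives the required accuracy. A union bound keeps the failure probability below $1/3$.

Case 1 occurs at most $1+K\eta$ times. Case 2 occurs at most $K2^{-j}$ times for each $j$ with $2^j<1/\eta$, at a cost of $\widetilde O(\sqrt p\,2^j+\gamma p4^j)$ each. The total is $\widetilde O(K\sqrt p+K\gamma p/\eta)$, which is (1). ∎

## Appendix B: Proof of the Lower Bound

Fix $\delta$ and a large even integer $d\ge10^{40/\delta}$. Put $M=12d^2+1$ and $C=M+4$. Let $\ell$ be the least odd integer above $C_1\log(p/\epsilon)$, for a large constant $C_1$. Let $n=d^h$ be the largest power of $d$ not exceeding $p_*/\ell^3$. Finally, put
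$$a=10^{6h}\ell^6\eta,\qquad T=\lfloor1/(a\ell^3)\rfloor .$$

We have $\eta\le n^{-M-4}$. As $p\to\infty$, uniformly over the stated range of $\epsilon$,
$$h,T\to\infty,\qquad10^{20h}\le n^{\delta/2},\qquad\ell^{28}=o(p_*^{\delta/2}),\qquad a\ell n^{M+1}\to0.\tag{9}$$
We take $p$ large throughout. A quantity is *negligible* if it is at most $(p/\epsilon)^{O(1)}e^{-\ell/8}$, with an exponent independent of $C_1$. For large $C_1$, negligible quantities are below all the tolerances used here.

### B.1 A code and its dual

For sign vectors $x,y$, write $x^y=\prod_{i:y_i=-1}x_i$. For a subgroup $\mathcal C$ of $\{\pm1\}^d$, let $\mathcal C^\perp=\{y:x^y=1\text{ for all }x\in\mathcal C\}$.

Choose a subgroup $\mathcal C$ and an index-two subgroup $\mathcal C_+\subset\mathcal C$ such that $\mathcal C$ and $\mathcal D=\mathcal C_+^\perp$ both have minimum distance at least $d/10$. As in [25], a random pair with $|\mathcal C|=2^{d/2}$ works by a union bound, because the binary entropy of $1/10$ is below $1/2$. The subgroup $\mathcal D_+=\mathcal C^\perp$ has index two in $\mathcal D$.

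Let $\pi$ equal $1$ on $\mathcal C_+$ and $-1$ on $\mathcal C_-=\mathcal C\setminus\mathcal C_+$. Let $g$ be the multilinear polynomial whose values on $\{\pm1\}^d$ are
$$g(x)=\frac{\operatorname{dist}(x,\mathcal C_-)-\operatorname{dist}(x,\mathcal C_+)}{\operatorname{dist}(\mathcal C_+,\mathcal C_-)},$$
in Hamming distance. Then $g(\mathbf 1)=1$ and $g(c\odot x)=\pi(c)g(x)$ for $c\in\mathcal C$. Multilinear interpolation gives, on $\mathbb R^d$,
$$|g(x)|\le\prod_j\max\{1,|x_j|\},\qquad|\partial_ig(x)|\le\frac{10}d\prod_{j\ne i}\max\{1,|x_j|\}.\tag{10}$$
It also gives $|\partial_i\partial_jg|\le10/d$ on $[-1,1]^d$. Define $g^*$ in the same way from $\mathcal D_+\subset\mathcal D$.

Consider the complete $d$-ary tree of height $h$, with its $n$ leaves at level $0$. A *word* $s$ assigns a sign to every node so that, at each internal node $v$, the signs $s_{\mathrm{ch}(v)}$ of the children lie in $\mathcal C$ and $s_v=\pi(s_{\mathrm{ch}(v)})$. Words form a group, and a word is determined by its leaves. Every character of this group is therefore of the form $s\mapsto s^y$, with $y\in\{\pm1\}^n$ indexed by the leaves.

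Let $\nu(y)\in[-1,1]$ be the value obtained at the root by placing $y$ at the leaves and applying $g^*$ at each internal node. Then $\nu(\mathbf 1)=1$.

**Lemma B.1.** *The value $\nu(y)$ depends only on the character $s^y$. Multiplying the character by $s_{\rm root}$ changes the sign of $\nu$. The polynomial $\nu$ is multilinear, and on $[-1,1]^n$,*
$$\sup|\partial_v\nu|\le\frac{10^h}n,\qquad\sum_{u\ne v}\sup|\partial_u\partial_v\nu|\le\frac{d\,100^h}n .$$

*Proof.* We prove the first two claims by induction on the height. Height zero is immediate.

Suppose that $s^{y'}$ is identically $1$, or identically $s_{\rm root}$. In both cases it equals $1$ whenever all $d$ subtrees have root sign $1$. Hence its factor on subtree $i$ is either trivial or the root sign of that subtree. Put $c_i=1$ or $c_i=-1$ accordingly.

Then $s^{y'}=(s_{\mathrm{ch}(\rm root)})^c$. So $c\in\mathcal D_+$ in the first case, and $c\in\mathcal D\setminus\mathcal D_+$ in the second. By induction, replacing $y$ by $y\odot y'$ multiplies the inputs of the top $g^*$ by $c$. This preserves $\nu$ in the first case and negates it in the second.

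The chain rule gives $|\partial_v\nu|\le(10/d)^h$. If the lowest common ancestor of $u$ and $v$ has level $l$, it gives $|\partial_u\partial_v\nu|\le(10/d)^{h+l-1}$. There are at most $d^l$ such leaves $u$. Summing over $l$ finishes the proof. ∎

### B.2 One key is hard to guess

A *secret* $s$ consists of $\ell$ independent uniform words. Its *key* $k\in\{\pm1\}^\ell$ is the vector of their root signs, which is uniform. Calls are subject to the dephasing noise of Theorem 3.2. For a large absolute constant $C_2$, put
$$\Lambda=C_2\,d\,\ell^4\,100^ha^2/n\le1,\qquad Q=\big\lceil\max\{\Lambda^{-1/2},\gamma/\Lambda\}\big\rceil .$$

The next proof combines a purified oracle [26], a multiplicative progress measure [27], and the freedom in dilating a noisy channel [28].

**Lemma B.2.** *Suppose the oracle function is $f_0(\theta)+\sum_{v\text{ leaf}}c_v(\theta)s_v$, where $f_0$ and $c$ are independent of $s$ and $\|c(\theta)\|_2\le a\sqrt\ell$. An algorithm that starts in a state independent of $s$ and makes at most $Q$ calls guesses $k$ with probability at most $100\cdot2^{-\ell}$.*

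*Proof.* Keep $s$ in uniform superposition in an extra register. Let $\mathcal W$ be the operator on this register that is diagonal in the basis of characters, with eigenvalue
$$w(y)=\exp\Big(\ell\sum_{r=1}^\ell\big(1-\nu(y^{(r)})\big)\Big).$$
Here $y^{(r)}$ is the part of $y$ on tree $r$. Initially $\langle\mathcal W\rangle=1$, and only calls can change this expectation.

*Commutators.* Let $S_v$ be multiplication by $s_v$. It flips $y_v$; we write $w^v$ for $w$ composed with this flip. Then
$$[S_v,\mathcal W]=S_v(w-w^v),\qquad[S_u,[S_v,\mathcal W]]=S_uS_v(w-w^u-w^v+w^{uv}).$$
Put $\alpha=\ell10^h/n\le1$. By Lemma B.1, one flip changes $\log w$ by at most $2\alpha$.

Multiply each commutator by $\mathcal W^{-1/2}$ on both sides. The first then has norm $O(\alpha)$. The second has norm $O(\alpha)$ if $u=v$, and otherwise
$$O\big(\alpha^2+\ell\sup|\partial_u\partial_v\nu|\big),$$
where the last term is absent for leaves in different trees. For fixed $v$, these norms sum over $u$ to $O(d\ell^3100^h/n)$.

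For a label $(\theta,\tau)$, put $\Phi=\tau\sum_vc_v(\theta)S_v$. The Cauchy–Schwarz inequality and the Schur test give
$$\pm i[\Phi,\mathcal W]\preceq\sqrt\Lambda\,\mathcal W,\qquad\pm[\Phi,[\Phi,\mathcal W]]\preceq\Lambda\mathcal W.\tag{11}$$
Let $\mathcal W(\xi)=e^{-i\xi\Phi}\mathcal We^{i\xi\Phi}$. The first inequality yields $\mathcal W(\xi)\preceq e^{\sqrt\Lambda|\xi|}\mathcal W$. If $\xi$ is random, with mean zero and $\sqrt\Lambda|\xi|\le1$, then the second inequality and Taylor's formula yield
$$\mathbb E\,\mathcal W(\xi)\preceq(1+2\Lambda\,\mathbb E\xi^2)\,\mathcal W.\tag{12}$$

*One call.* Write $\vartheta$ for the oracle phase at the label $(\theta,\tau)$. For any real $\xi_1$, the isometry
$$V|\theta,\tau\rangle=|\theta,\tau\rangle\otimes\big(\sqrt{1-\gamma}\,e^{i\vartheta}|\emptyset\rangle+\sqrt\gamma\,e^{i\xi_1\vartheta}|\theta,\tau\rangle\big)$$
dilates the noisy call. The phase in the second branch is unobservable, because the environment holds the label. For each label, $V^\dagger\mathcal WV=\mathbb E\,\mathcal W(\xi)$, where $\xi=1$ with probability $1-\gamma$ and $\xi=\xi_1$ otherwise.

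If $\gamma<\sqrt\Lambda$, take $\xi_1=1$. A call then multiplies $\langle\mathcal W\rangle$ by at most $e^{\sqrt\Lambda}$.

Otherwise take $\xi_1=-(1-\gamma)/\gamma$. Then $\mathbb E\xi=0$, $|\xi|\le1/\gamma$ and $\mathbb E\xi^2\le1/\gamma$. By (12), the factor is at most $1+2\Lambda/\gamma$.

In both cases $\langle\mathcal W\rangle\le e^4$ after at most $Q$ calls.

*Guessing.* Split the final state as $\Psi_0+\Psi_1$, where $\Psi_0$ is its projection onto the characters with $\nu(y^{(r)})>0$ for all $r$. On the remaining characters $w\ge e^\ell$, so $\|\Psi_1\|^2\le e^{4-\ell}$.

The indicator that a guess $\hat k$ is correct is $2^{-\ell}\prod_r(1+\hat k_rk_r)$. By Lemma B.1, every nonempty product of the $k_r$ maps the subspace containing $\Psi_0$ into its orthogonal complement. The correct part of $\Psi_0$ therefore has squared norm at most $2^{-\ell}$. The success probability is at most $(2^{-\ell/2}+e^{2-\ell/2})^2\le100\cdot2^{-\ell}$. ∎

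### B.3 Stationary points decode the key

Give each node of one tree a variable $z_v\in[-n,n]$. For $v$ at level $l$, put $\mu_v=d^{l-h}$ and $\omega_v=10^{-3l}\mu_v$. Each level has total $\mu$-mass one. Write $\|\rho\|_\mu=\sum_v\mu_v|\rho_v|$.

Let $x$ be the vector of leaf variables divided by $n$, and let $E=\prod_{v\text{ leaf}}(1-x_v^2)$. For a word $s$ and $u\in[-1,1]$, define
$$\Gamma(z)=\sum_v\omega_v\frac{z_v^{M+1}}{M+1},$$
$$L_s(z,u)=\langle s,x\rangle E+\sum_{v\text{ internal}}\omega_vz_v\,g(z_{\mathrm{ch}(v)})+10^{-3h-3}z_{\rm root}u .$$
Only the first term of $L_s$ depends on $s$. Its coefficient vector has norm $\|x\|_2E\le\|x\|_2e^{-\|x\|_2^2}\le1$.

**Lemma B.3.** *Let $\kappa\in[0,1]$. Let the numbers $r_v$ satisfy $r_vz_v\ge0$, with $r_v=0$ whenever $|z_v|\le2$. Suppose that the residuals*
$$\rho_v=z_v^M+r_v-\kappa\,\omega_v^{-1}\partial_{z_v}L_s$$
*satisfy $\|\rho\|_\mu\le10^{-3h}$. Then $|z_{\rm root}|\le2$ and $|L_s|\le4$. If moreover $\kappa\ge1/3$, then $s_{\rm root}z_{\rm root}\ge1/2$.*

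*Proof.* Write $\omega_v^{-1}\partial_{z_v}L_s=I_v+J_v$. Here $J_v$ comes from the term of the parent of $v$, and $J_{\rm root}=u/1000$. At internal nodes, $I_v=g(z_{\mathrm{ch}(v)})$. At leaves,
$$|I_v-s_vE|\le2|x_v|\sqrt n\,\|x\|_2\,e^{1-\|x\|_2^2}\le3|z_v|/\sqrt n.\tag{13}$$

Write $v'\sim v$ if $v'$ is $v$ itself, its parent, a child or a sibling. Then $\sum_{v'\sim v}\mu_{v'}\le3d\mu_v$. Put $Z_v=\max\{1,\max_{v'\sim v}|z_{v'}|^M\}$ and $\beta=d/M$. By (10) and (13),
$$|I_v|\le1.1\,Z_v^\beta,\qquad|J_v|\le Z_v^\beta/100 .$$

*Few variables are large.* Put $X_v=(|z_v|^M-3)_+$. We have $|z_v|^M\le|\rho_v|+2Z_v^\beta$, and $2Z^\beta\le3+2\beta(Z-3)_+$ for $Z\ge1$. Thus
$$X_v\le|\rho_v|+2\beta\sum_{v'\sim v}X_{v'}.$$
Summing against $\mu$ and using $6d\beta\le1/2$ gives $\|X\|_\mu\le2\|\rho\|_\mu$.

In particular, $|z_{\rm root}|\le2$, and the mean of $|z_v|^M$ over the leaves is at most $4$. So $\|x\|_2^2\le4/n$, $E\ge1-4/n$ and $|\langle s,x\rangle|\le2$. At internal nodes, $|z_vg(z_{\mathrm{ch}(v)})|\le3+\sum_{v'\sim v}X_{v'}$. Summing with the weights $\omega_v$ gives $|L_s|\le4$.

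*The root is correct.* Let $\kappa\ge1/3$. Call $v$ *exceptional* if $|\rho_v|>1/100$ or $Z_v>4$. The exceptional nodes have mass at most
$$100\|\rho\|_\mu+3d\|X\|_\mu<100^{-h}.$$
Call $v$ *correct* if $s_vz_v^M\in[1/10,4]$. This implies $|z_v-s_v|\le1/100$.

Let $v$ be nonexceptional. If it is a leaf, (13) gives $s_vI_v\ge1/2$. If it is internal and has at most $d/100$ incorrect children, then $\|z_{\mathrm{ch}(v)}-s_{\mathrm{ch}(v)}\|_1\le4d/100$. Between these two points $|\partial_ig|\le11/d$, so again $s_vI_v\ge1/2$. In both cases
$$s_vz_v^M\ge\tfrac13\big(\tfrac12-\tfrac1{50}\big)-\tfrac1{100}>\tfrac1{10},$$
and $v$ is correct.

Every incorrect node is therefore exceptional or has more than $d/100$ incorrect children. By induction, the subtree of an incorrect node $v$ at level $l$ contains exceptional mass at least $100^{-l}\mu_v$. Hence the root is correct. ∎

From now on, $\Gamma$ and $L_s$ denote sums over $\ell$ trees, where $s$ is a secret and $u\in[-1,1]^\ell$ has one coordinate per tree.

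### B.4 The hard cost function

We now embed a chain of keys in a continuous landscape, in the spirit of [29]. There is a clock $t$, two key registers $u^0,u^1\in[-1,1]^\ell$, and two work registers $z^0,z^1$ of $\ell$ trees each. Register superscripts are read modulo $2$. Every key or work variable has its own angle $\phi$, with $u=\sin\phi$ or $z=n\sin\phi$.

**Wall.** Put $R=1-\prod_\phi(1-\sin^{2\ell}\phi)$. Its derivative in a key or work variable has the sign of that variable or vanishes. The derivative is negligible when $|\sin\phi|\le1/2$.

**Locks.** Let $s_1,\dots,s_T$ be independent secrets with keys $k_1,\dots,k_T$, and let $k_0=\mathbf 1$. Let $\sigma(u)$ be the probability that the majority of $\ell$ independent signs with mean $u$ is positive. Its derivative is proportional to $(1-u^2)^{(\ell-1)/2}$, which decreases on $[0,1]$. Together with Hoeffding's inequality, this gives
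$$1-\sigma(u)\le\sigma'(u)\quad(u\ge0),\qquad1-\sigma(u)\le e^{-\ell/8}\quad(u\ge1/2).\tag{14}$$
Put $\chi_j=\prod_r\sigma(k_{j,r}u^j_r)$ for $0\le j<T$, and $\chi_j=0$ otherwise. Thus $\chi_j$ is the probability that a certain random guess, computed from $u^j$ alone, equals $k_j$.

**Clock.** Put $P=12T$. Let $\mathcal K=|\psi|^2$ be the probability density on $\mathbb R/P\mathbb Z$ given by
$$\psi(t)\propto\Big(\frac1{2P}\sum_{j=0}^{2P-1}e^{2\pi ijt/P}\Big)^{\ell}.$$
The expression in parentheses has modulus at most $1/2$ for $1/2\le|t|\le P/2$, and at least $1-7t^2$ near zero. Hence $\mathcal K(t)\le\ell4^{-\ell}$ for $1/2\le|t|\le P/2$. For $j\in\mathbb Z/P\mathbb Z$, put
$$\lambda_j(t)=\int_{j-1/2}^{j+1/2}\mathcal K(t-y)\,dy .$$
These weights sum to one. For $t\in[j,j+1)$, all of them except $\lambda_j$ and $\lambda_{j+1}$ are negligible.

**Cost.** Put $A_j=\tfrac14+ja\ell^2+aL_{s_j}(z^j,u^j)$, and define
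$$f=\tfrac12R+a\Gamma(z^0)+a\Gamma(z^1)-aP\sin\frac{2\pi t}P-\sum_{j=1}^T\lambda_j(t)\,\chi_{j-1}A_j.\tag{15}$$
The starting point has $t=1$ and $u^0=k_0/2$, with all other angles zero.

**Parameters.** Put $p_0=n\lfloor p/(n\ell^3)\rfloor\ge p/(2\ell^3)$. Assign $p_0$ circuit parameters to the clock, $p_0$ to each key angle, and $\mu_vp_0$ to each work angle at a node $v$. This uses at most $p$ parameters; the others get $H_i=0$. The clock and each angle equal their starting values plus $\ell^{-2}$ times the sum of their parameters.

**Lemma B.4.** *The function (15) satisfies Assumption 3.1. Uniformly in $\theta$,*
$$f=\tfrac12R-\tfrac14\sum_j\lambda_j\chi_{j-1}+o(1),\qquad A_j=\tfrac14+o(1).\tag{16}$$

*Proof.* For each angle $\phi$, prepare $\ell$ qubits in the state $e^{-i\phi Y/2}|0\rangle$ and $\ell$ qubits in the state $e^{-i\phi Y}|0\rangle$. Measuring them in the $X$ and $Z$ bases, respectively, gives independent signs with mean $\sin\phi$ and bits with mean $\sin^2\phi$. Hence each of
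$$\sin^j\phi\ \ (j\le M+1),\qquad\cos^2\phi,\qquad\sin\phi\cos^2\phi,\qquad1-\sin^{2\ell}\phi,\qquad\sigma(\pm\sin\phi)$$
is the expectation of an observable of norm at most one. So is any product of such factors over distinct angles. The wall $R$ is the expectation of a projector.

For the clock, use the space of $P$-periodic trigonometric polynomials with frequencies in $[0,4\pi\ell]$. Its initial state is $\psi$, and its generator is that of translations. Let $\Pi_j$ be the compression to this space of multiplication by the indicator of $[j-\frac12,j+\frac12)$. The $\Pi_j$ are positive, sum to the identity, and have expectations $\lambda_j(t)$. One further qubit supplies $\sin(2\pi t/P)$.

All these generators commute and have norm $O(\ell)$. After division by $\ell^2$ they have norm at most $1/2$. We take every $W_i$ to be the identity.

Expand $\Gamma$ and $L_s$ into products of the factors above. The absolute values of the coefficients sum to $O_d(\ell n^{M+1})$. Also $aT\ell^2\le1/\ell$, and $\|\sum_j\Pi_j\otimes O_j\|\le\max_j\|O_j\|$ for any observables $O_j$. By (9), the terms of (15) that contain $a$ have total norm $o(1)$. This proves (16) and $\|O\|\le3/4+o(1)$. ∎

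### B.5 Every solution reveals a late key

**Lemma B.5.** *Every $\epsilon$-solution of (15) has $\chi_{T-1}\ge3/4$.*

*Proof.* At the starting point, $f=-1/4+o(1)$. By (16), the descent condition gives
$$R=o(1),\qquad\sum_i\lambda_i(1-\chi_{i-1})=o(1).$$
Let $t\in[j,j+1)$ modulo $P$. Some $i\in\{j,j+1\}$ has $\lambda_i\ge0.49$; call it *dominant*. It satisfies $\chi_{i-1}\ge3/4$ and $\lambda_i\chi_{i-1}\ge1/3$. In particular $1\le i\le T$ and $0\le j\le T$. If $j=T$, we are done. We assume $j<T$ and derive a contradiction.

*Small partial derivatives.* Since $R\le1/2$, every angle has $\cos^2\phi\ge1/(2\ell)$. The chain rule and $n\mu_v\ge1$ give
$$\epsilon^2\ge\frac{p_0}{2\ell^5}\Big[(\partial_tf)^2+\sum_u(\partial_uf)^2+\sum_{z_v}\mu_v^{-1}(\partial_{z_v}f)^2\Big].$$
A tree has mass $h+1\le\ell$. So for every key variable $u$ and every tree, the Cauchy–Schwarz inequality yields
$$|\partial_tf|,\quad|\partial_uf|,\quad\sum_{v\in\text{tree}}|\partial_{z_v}f|\ \le\ \ell^5\eta=10^{-6h}a/\ell.\tag{17}$$

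*The clock.* Put $B_i=\chi_{i-1}A_i$ for $1\le i\le T$, and $B_i=0$ otherwise. Then
$$\partial_tf=-2\pi a\cos\frac{2\pi t}P-\sum_i\mathcal K\big(t-i-\tfrac12\big)(B_{i+1}-B_i).$$
The cosine is at least $1/2$, and the terms with $i\ne j$ are negligible. If $B_{j+1}\ge B_j$, then $\partial_tf\le-a$, which contradicts (17). It therefore suffices to prove $B_{j+1}\ge B_j$. This is clear for $j=0$, so let $1\le j<T$.

*The work registers.* For $i\in\{j,j+1\}$, apply Lemma B.3 to each tree of $z^i$, with $\kappa=\lambda_i\chi_{i-1}$. Take $r_v=\partial_{z_v}R/(2a\omega_v)$ when $|z_v|>2$, and $r_v=0$ otherwise. Then $\rho_v$ differs negligibly from $\partial_{z_v}f/(a\omega_v)$, so (17) gives $\|\rho\|_\mu\le10^{-3h}$. Summing the bound of the lemma over the trees, we obtain
$$A_{j+1}-A_j\ge a(\ell^2-8\ell).\tag{18}$$

*The key register.* Fix a coordinate $u$ of $u^j$. Let $k$ be the corresponding sign of $k_j$, and $z$ the corresponding root variable of $z^j$. We claim that $1-\sigma(ku)\le15a$. By (14), we may assume $ku<1/2$. Up to a negligible error,
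$$-k\,\partial_uf=-\tfrac12k\,\partial_uR+10^{-3h-3}a\,\lambda_j\chi_{j-1}\,kz+\lambda_{j+1}A_{j+1}\,k\,\partial_u\chi_j .$$
The first term is nonnegative up to a negligible error, and the third is nonnegative.

If $j$ is dominant, Lemma B.3 gives $kz\ge1/2$. The second term is then at least $10^{-3h-3}a/6$, which contradicts (17).

So $j+1$ is dominant. Then $\chi_j\ge3/4$, which forces $ku>0$. Since $|z|\le2$, inequality (17) shows that the third term is at most $a$. By (14), it is at least
$$\lambda_{j+1}\chi_jA_{j+1}\,\sigma'(ku)\ge\big(1-\sigma(ku)\big)/15 .$$
This proves the claim.

It follows that $1-\chi_j\le15a\ell$. With (18),
$$B_{j+1}-B_j\ge A_{j+1}-A_j-(1-\chi_j)\ge a(\ell^2-23\ell)\ge0 .\qquad∎$$

### B.6 Proof of Theorem 3.2

We use a hybrid argument as in [19, 20]. Consider an algorithm that makes $(T-2)Q$ calls, and divide them into epochs of $Q$ calls. Let $f^{(J)}$ be (15) with the last sum restricted to $j\le J$. In the *truncated process*, epoch $J$ uses $f^{(J)}$ in place of $f$.

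In this process, the state at the start of epoch $J$ is independent of $s_J,\dots,s_T$. Given $s_1,\dots,s_{J-1}$, the function $f^{(J)}$ has the form required by Lemma B.2 for the secret $s_J$.

Imagine measuring $\theta$ just before some call in epoch $J$. Recall that $\chi_j$ is the success probability of a guess computed from $\theta$. Lemma B.2 gives $\mathbb E\chi_J\le100\cdot2^{-\ell}$, and independence gives $\mathbb E\chi_j\le2^{-\ell}$ for $j>J$. Since $|f-f^{(J)}|\le\max_{j\ge J}\chi_j$,
$$\mathbb E\,|f-f^{(J)}|^2\le(100+T)2^{-\ell}.$$

Purify both processes, using $\xi_1=1$ in the dilation, and replace the calls one at a time. The expected distance between the two final states is at most $TQ\sqrt{(100+T)2^{-\ell}}$, which is negligible.

The output of the truncated process is independent of $k_{T-1}$. It therefore has $\chi_{T-1}\ge3/4$ with probability at most $2^{1-\ell}$. By Lemma B.5, the real algorithm finds an $\epsilon$-solution with negligible probability, on average over the secrets.

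Finally, $n\ge p_*/(d\ell^3)$. Hence, for some $c_d>0$,
$$N^*\ge(T-2)Q\ge\frac{c_d}{\ell^{28}\,10^{20h}}\Big(\frac{\sqrt{p_*}}{\eta^2}+\frac{\gamma\,p_*}{\eta^3}\Big).$$
By (9), the prefactor is at least $p_*^{-\delta}$. ∎

### B.7 Proof of Corollary 3.1

A measured call is simulated by the isometry $V$ that appends the state $\sum_\pm\sqrt{(1\pm f)/2}\,|\pm\rangle$. By (16), all the functions used above take values in $[-0.8,0.8]$. On this interval the appended state is $1$-Lipschitz in $f$, so the hybrid argument is unchanged. Only the effect of one call on $\mathcal W$ needs a new estimate.

The states appended for values $x$ and $y$ have inner product
$$\tfrac12\sqrt{(1+x)(1+y)}+\tfrac12\sqrt{(1-x)(1-y)}=1-(x-y)^2D(x,y),$$
where $D$ is analytic for $|x|,|y|<1$. Its Taylor coefficients at $(f_0,f_0)$ satisfy $D_{ij}=O(10^{i+j})$. With $\Phi$ as in Lemma B.2 and $\tau=1$,
$$V^\dagger\mathcal WV=\mathcal W-\sum_{i,j}D_{ij}\,\Phi^i\,[\Phi,[\Phi,\mathcal W]]\,\Phi^j .$$
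Moreover, $\|\mathcal W^{1/2}\Phi\,\mathcal W^{-1/2}\|=O(a\ell\sqrt n)=o(1)$. Together with (11), this gives $V^\dagger\mathcal WV\preceq(1+O(\Lambda))\mathcal W$.

Lemma B.2 therefore holds with $Q$ a small constant multiple of $1/\Lambda$. The count in Section B.6 then gives the second term of Theorem 3.2 with $\gamma=1$ and $p_*=p$. ∎
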